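# Repeated Sequential Hypothesis Testing with Byzantine Sensors: The Asymptotic Value of the Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center performs $N$ sequential binary tests, one after another, with the same $m$ sensors. A fixed unknown set of at most $c<m/2$ sensors is Byzantine, and the probability of any wrong decision must not exceed $\alpha$. In a single test the attacker is known to cancel $2c$ sensors. We ask how much of this damage can be repeated. For log-likelihood ratios of finite variance, we determine the minimax total delay to first order as $\alpha\to0$, for every $N$ and every sequence of states. The value is a finite maximum of backward recursions in Rényi divergences. It is attained by one detector that does not know $N$ and never excludes a sensor. Under a third-moment condition, the worst-case contribution of the attack to this limiting value is an explicit constant times $\log N$, up to a bounded term. The long-run loss is therefore $c$ sensors rather than $2c$. Detectors that run stand-alone tests until the attack is detected at level $\alpha$ pay at least order $\sqrt N$. For Gaussian observations with a common variance, the equilibrium is explicit, and the flip-attack appears only in the last test.**

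***Index Terms*—Sequential analysis, Byzantine attack, Repeated games, Reputation, Rényi divergence, Asymptotic optimality.**

## I. Introduction

**Background and Motivation:**

Li, Mo and Hao [1], [2] solved the first-order game between a sequential detector and an attacker who controls $c$ of $m$ sensors. If $D$ is the Kullback–Leibler (K–L) divergence of one sensor, the equilibrium delay is asymptotically $|\log\alpha|/((m-2c)D)$. The detector plays a voting rule (VSPRT). The attacker plays the flip-attack, in which compromised sensors imitate the wrong hypothesis.

The same loss of $2c$ sensors governs fixed-sample testing [3] and quickest change detection [4], [5]. Mallick and Chebolu [6] recently found the fixed-sample exponent for authenticated networks, and it reduces to this loss on well-connected graphs. All these limits concern one decision.

A deployed network makes many decisions with the same sensors. The flip-attack is then a poor opening move, because it exposes the compromised sensors. A patient attacker could instead bias its reports slightly, slowing every test without ever being identified. This raises the question of what the equilibrium delay is when the game of [1] is repeated.

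Several lines of work use past behavior. Rawat et al. [7] and Vempaty et al. [8] identify Byzantine sensors from their reports over many rounds, and [9] studies joint fusion of reports on a sequence of states. These works do not address minimax sequential delay. In secure computation, dispute control [10] amortizes the cost of faults, but there a disruption leaves conclusive evidence, whereas a statistical lie does not. In game theory, the gain from private information over many rounds has been studied since [11], relative entropy is used to bound reputation effects [12], and sequential tests are used to trigger punishments [13]. To our knowledge, the repeated Byzantine testing game has not been solved.

**Our work and contribution:**

We consider identical, conditionally independent sensors and a fusion center. The log-likelihood ratios have finite variance. Write $L=|\log\alpha|$, and let $a\le c$ be the actual number of compromised sensors.

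(1) We find the number $v_a$ for which the minimax total delay is $(1+o(1))v_aL$ (Theorems 1 and 2). The approximation is uniform when $\log N=o(L)$. The fusion-center equilibrium value of [1] is the case $N=1$, $a=c$.

(2) One scheme, the *record-keeping SPRT* (RSPRT), attains this value for all $N$, all $a$ and all state sequences. With $O(1/\varepsilon)$ expected one-bit votes per honest sensor per test, it is asymptotically within a factor $1+O(\varepsilon)$ of optimal.

(3) With finite third moments and all states equal to $\theta$,
$$v_a=\frac{N}{(m-c)D_\theta}+\frac{aV_\theta}{2(m-c)^2D_\theta^2}\log N+O(1),$$
where $V_\theta$ is the variance of the log-likelihood ratio. Up to $O(1)$, no state sequence has a larger attack cost than the worse of the two constant sequences (Theorem 3). For a Gaussian shift in mean, $v_a$ solves a scalar quadratic recursion (Theorem 4).

(4) Schemes that run stand-alone tests until a level-$\alpha$ alarm pay at least order $\sqrt N$ in place of $\log N$ (Theorem 5).

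Several ingredients are borrowed. The sum of the $m-c$ smallest rate-function values is the statistic of Ren, Yan and Mo [3]. Soft thresholding of local statistics is used in [14], and our votes are a form of level-triggered sampling [15]. The lower bounds combine the exchange of honest and compromised roles in [1] with a standard change of measure [16]. What is new is the accounting across tests. We find weights under which the reports of a Byzantine sensor cancel exactly between its present evidence and its future record. The same weights prove both bounds.

**Organization:**

Section II states the problem and defines $v_a$. Section III gives the fundamental limit and the scheme that attains it. Section IV studies the dependence on $N$, Section V gives a numerical example, and Section VI concludes. The longer proofs are in the appendices.

**Notations:**

The sensor set is $\mathcal S=\{1,\dots,m\}$, and $n\triangleq m-c$. We assume $c\geq1$ and $L=|\log\alpha|\ge2$. Logarithms are natural, and $x^+=\max\{x,0\}$. The letter $K$ denotes a finite constant that may change from line to line. It depends only on $m$, $c$ and the two observation laws, as do the constants in $O(\cdot)$.

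## II. Problem Formulation

### A. Repeated Tests and Attack Model

Let $\nu_0,\nu_1$ be known, mutually absolutely continuous laws. Put $\ell_\theta=\log(\mathrm d\nu_\theta/\mathrm d\nu_{1-\theta})$, taking finite versions with $\ell_0=-\ell_1$.

**Assumption 1.** For $\theta=0,1$, the mean $D_\theta$ of $\ell_\theta$ under $\nu_\theta$ is positive and finite, and its variance $V_\theta$ is finite.

The unknown states $\boldsymbol\theta=(\theta_1,\dots,\theta_N)\in\{0,1\}^N$ are arbitrary. The measurements $z_{ik}(t)$ of sensor $i$ at step $t\ge1$ of test $k$ are independent, with law $\nu_{\theta_k}$. Sensor $i$ receives $y_{ik}(t)$, which equals $z_{ik}(t)$ if the sensor is honest.

A detection strategy $f$ ends test $k$ after $T_k\ge1$ steps, announces a decision $d_k$, and starts the next test. It may use all data received so far and independent randomization. It is never told the true states. The total delay is $T=\sum_kT_k$.

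**Assumption 2.** The compromised set $\mathcal C$ is nonrandom and is the same in all tests, with $|\mathcal C|=a\le c<m/2$. The detector knows only $c$. The attacker knows $f$, $N$, $\boldsymbol\theta$, and all measurements and announcements up to the present. Its strategy $g$, which may be randomized, chooses the data and messages of the sensors in $\mathcal C$.

A strategy $f$ is *admissible* if, for all $\boldsymbol\theta$, $\mathcal C$ and $g$, every test ends almost surely and
$$\mathbb P(d_k\ne\theta_k\text{ for some }k\le N)\le\alpha .$$

**Problem 1.** Over admissible $f$, minimize
$$\mathcal T_a(f,\boldsymbol\theta)\triangleq\sup_{|\mathcal C|=a,\ g}\mathbb E^{f,g}_{\boldsymbol\theta}[T].$$

### B. Tilted Laws and the Candidate Value

For $s\in[0,1]$, define
$$\Lambda_\theta(s)=-\log\int e^{-s\ell_\theta}\,\mathrm d\nu_\theta,\qquad \mathrm d\nu_{\theta,s}=e^{\Lambda_\theta(s)-s\ell_\theta}\,\mathrm d\nu_\theta .$$
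The law $\nu_{\theta,s}$ is honest at $s=0$ and flipped at $s=1$. Let $J_\theta(s)=\Lambda_\theta(s)/s$, with $J_\theta(0)=D_\theta$. This is the Rényi divergence of order $1-s$ of $\nu_\theta$ from $\nu_{1-\theta}$. Also put
$$I_\theta(s)=\mathrm{KL}(\nu_{\theta,s}\|\nu_\theta),\qquad \tilde I_\theta(s)=\mathrm{KL}(\nu_{\theta,s}\|\nu_{1-\theta}).$$
The following facts are proved in Appendix A.

**Lemma 1.** We have $\Lambda_{1-\theta}(s)=\Lambda_\theta(1-s)$. There are constants $0<\underline V\le\overline V<\infty$, with $V_\theta\le\overline V$, such that the following hold.

(1) $J_\theta$ decreases from $D_\theta$ to $0$ and is Lipschitz with constant $\overline V/2$.

(2) $I_\theta(s)\le\overline Vs^2/2$ and $\tilde I_\theta(s)\le D_\theta-\underline Vs/2$.

(3) For $u>0$, $w\ge0$ and $s=u/(u+w)$,
$$u\tilde I_\theta(s)+wI_\theta(s)=uJ_\theta(s),\tag{1}$$
and this quantity is continuous and nondecreasing in $u$.

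**Definition 1.** A *schedule* is a sequence $\mathbf A=(A_1,\dots,A_N)$ of subsets of $\mathcal C$. Sensor $i$ is *active* in test $k$ if $i\in A_k$. The *weights* $u_N,\dots,u_1>0$ of the schedule are defined backward by
$$u_k\Big[(n-|A_k|)D_{\theta_k}+\sum_{i\in A_k}J_{\theta_k}(s_{ik})\Big]=1,\tag{2}$$
where
$$w_{ik}=\sum_{j>k:\ i\in A_j}u_j,\qquad s_{ik}=\frac{u_k}{u_k+w_{ik}}\quad(i\in A_k).\tag{3}$$
For $i\notin A_k$, set $s_{ik}=0$. The candidate value is
$$v_a(\boldsymbol\theta)\triangleq\max_{\mathbf A}\sum_{k=1}^Nu_k .\tag{4}$$

Since $n-|A_k|\ge m-2c\geq1$, Lemma 1 shows that the left side of (2) increases continuously and strictly from $0$ to $\infty$. Each weight is therefore unique, and
$$\underline u\triangleq\frac1{n\max_\theta D_\theta}\le u_k\le\overline u\triangleq\frac1{(m-2c)\min_\theta D_\theta}.\tag{5}$$
Without attack, $v_0(\boldsymbol\theta)=\sum_k1/(nD_{\theta_k})$. For $N=1$, we have $v_a=1/((m-c-a)D_{\theta_1})$.

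## III. Equilibrium of the Repeated Game

### A. Fundamental Limits

Fix a schedule that attains (4). The *tilt-attack* $g^*$ feeds each sensor $i\in\mathcal C$ independent samples from $\nu_{\theta_k,s_{ik}}$ during test $k$. By (3), a sensor flips completely only in its last active test.

We use the following change-of-measure inequality. It is [16, Lemma 1], with the tests as arms, followed by the elementary bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\ge p\log(1/q)-\log2$.

**Lemma 2.** Let the data vectors of test $j$ be i.i.d. with law $P_j$ under $\mathbb P$ and with an equivalent law $P_j'$ under $\mathbb P'$, independently across tests. Let $\tau$ be a stopping time that is almost surely finite under both, and let $T_j^\tau$ be the number of steps of test $j$ up to $\tau$. If $E$ is determined at time $\tau$ and $\mathbb P'(E)\le\alpha$, then
$$\sum_j\mathbb E[T_j^\tau]\,\mathrm{KL}(P_j\|P_j')\ge\mathbb P(E)L-\log2 .$$

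**Theorem 1.** Under Assumptions 1 and 2, every admissible $f$ satisfies
$$\mathbb E^{f,g^*}_{\boldsymbol\theta}[T]\ge(L-2)\,v_a(\boldsymbol\theta).$$

*Proof.* We may assume $\mathbb E[T]<\infty$. Fix $k$. Let $B_k$ consist of $A_k$ and $n-|A_k|$ sensors outside $\mathcal C$. Consider a second scenario in which $\theta_k$ is reversed and the sensors of $B_k$ are honest. The other $c$ sensors are compromised and produce the same laws as in the first scenario.

The event $\{d_k=\theta_k\}$ has probability at least $1-\alpha$ in the first scenario and at most $\alpha$ in the second. Apply Lemma 2 at the end of test $k$. Since $\alpha L+\log2\le2$,
$$\mathbb E[T_k]\Big[(n-|A_k|)D_{\theta_k}+\sum_{i\in A_k}\tilde I_{\theta_k}(s_{ik})\Big]+\sum_{j<k}\mathbb E[T_j]\sum_{i\in A_k}I_{\theta_j}(s_{ij})\ge L-2 .$$
Multiply by $u_k$ and sum over $k$. Because $I_\theta(0)=0$, the coefficient of $\mathbb E[T_j]$ is
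$$u_j(n-|A_j|)D_{\theta_j}+\sum_{i\in A_j}\big[u_j\tilde I_{\theta_j}(s_{ij})+w_{ij}I_{\theta_j}(s_{ij})\big].$$
This equals $1$ by (1) and (2). □

### B. Record-Keeping SPRT

The scheme has a resolution parameter $\Delta\ge0$. In test $k$, sensor $i$ computes $S_{ik}(t)=\sum_{r\le t}\ell_1(y_{ik}(r))$ and maintains a reported value $\hat S_{ik}(t)$, starting from $0$.

If $\Delta=0$, the sensor reports $S_{ik}(t)$ exactly. If $\Delta>0$, the report changes only when $|S_{ik}(t)-\hat S_{ik}(t-1)|\ge\Delta$. It then moves to the multiple of $\Delta$ nearest to $S_{ik}(t)$. Each move of $+\Delta$ is sent as one vote for state $1$, and each move of $-\Delta$ as one vote for state $0$. Honest reports satisfy $|\hat S_{ik}-S_{ik}|\le\Delta$. Compromised reports are arbitrary for $t\geq 1$.

Set
$$Q=\lceil L\rceil,\quad\mathcal Q=\{1/Q,2/Q,\dots,1\},\quad\lambda_k=\log\big(Qk(k+1)\big),\quad h=(\sqrt L+\sqrt n)^2 .$$
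Write $X^1_{ik}=\hat S_{ik}$ and $X^0_{ik}=-\hat S_{ik}$. The fusion center computes
$$Z^\theta_{ik}(t)=\Big(\max_{s\in\mathcal Q}\big[t\Lambda_\theta(s)-s(X^\theta_{ik}(t)+\Delta)\big]-\lambda_k\Big)^+ .\tag{6}$$
This measures the evidence against the statement "sensor $i$ is honest and the state is $\theta$". The *record* of sensor $i$ at the start of test $k$ is
$$R_{ik}=\sum_{j<k}Z^{d_j}_{ij}(T_j-1).\tag{7}$$
Test $k$ ends at the first $t\ge1$ at which, for some $\theta$,
$$\min_{B\subseteq\mathcal S,\ |B|=n}\ \sum_{i\in B}\big[R_{ik}+Z^\theta_{ik}(t)\big]\ge h .\tag{8}$$
The decision is $d_k=1-\theta$. If both states satisfy (8), then $d_k=0$. We denote this scheme by $f^*_\Delta$. It does not depend on $N$ or $a$, and it carries one number per sensor between tests.

**Remark 1.** Any explanation of the data must declare some $n$ sensors honest. It must then account for their past deviations as well as their present reports, which is why (8) adds the two. The record uses step $T_j-1$ so that a compromised sensor cannot erase it with the report that ends the test.

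### C. Achievability

**Theorem 2.** Under Assumptions 1 and 2, $f^*_\Delta$ is admissible for every $N$ and every $\Delta\geq0$. There is a constant $\eta>0$, depending only on $m,c,\nu_0,\nu_1$, such that whenever $\log(NL)\le\eta L$,
$$\mathcal T_a(f_\Delta^*,\boldsymbol\theta)\le v_a(\boldsymbol\theta)L+KN\big(\Delta+\sqrt{L\log(NL)}\big)\tag{9}$$
for all $\boldsymbol\theta$ and $a\le c$. If $\Delta>0$, the expected total number of votes of an honest sensor is at most
$$\Big(\frac{6\max_\theta D_\theta}{\Delta}+\frac{24\overline V}{\Delta^2}\Big)\mathbb E[T].\tag{10}$$

The proof is in Appendix B. Since $N\underline u\le v_a\le N\overline u$, Theorems 1 and 2 give the following.

**Corollary 1.** Let $\alpha\to0$ with $\log N=o(L)$. Uniformly in $\boldsymbol\theta$ and $a\le c$,
$$\inf_{f\text{ admissible}}\mathcal T_a(f,\boldsymbol\theta)=(1+o(1))\,v_a(\boldsymbol\theta)L .$$
If $\Delta=o(L)$, then $(f^*_\Delta,g^*)$ is an asymptotic Nash equilibrium. That is, for every admissible $f$ and every attack $g$ on $a$ sensors,
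$$(1-o(1))\,\mathbb E^{f_\Delta^*,g}_{\boldsymbol\theta}[T]\le\mathbb E^{f_\Delta^*,g^*}_{\boldsymbol\theta}[T]\le(1+o(1))\,\mathbb E^{f,g^*}_{\boldsymbol\theta}[T].$$
If instead $\Delta=\varepsilon L$ with fixed $\varepsilon\in(0,1]$, the delay is within a factor $1+K\varepsilon+o(1)$ of the optimum. Each honest sensor then sends at most $KN/\varepsilon$ votes in expectation, once $\alpha$ is small enough.

**Remark 2.** Neither scenario in the proof of Theorem 1 requires the attacker to read a measurement. Thus, as in the single test of [1], access to the honest measurements is worth nothing to first order.

## IV. Long-Run Cost of the Attack

### A. A Logarithmic Law

The difference $v_a-v_0$ is the normalized total delay caused by the attacker. Let $N_\theta$ be the number of tests with state $\theta$, and put
$$\kappa_\theta\triangleq\frac{V_\theta}{2(m-c)^2D_\theta^2}.$$

**Theorem 3.** Suppose in addition that $\int|\ell_\theta|^3\,\mathrm d\nu_\theta<\infty$ for $\theta=0,1$. Then for all $N$, $\boldsymbol\theta$ and $a\le c$,
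$$a\max_\theta\big[\kappa_\theta\log(1+N_\theta)\big]-K\le v_a(\boldsymbol\theta)-v_0(\boldsymbol\theta)\le a\Big(\max_{\theta:\,N_\theta>0}\kappa_\theta\Big)\log N+K .$$
In particular,
$$\max_{\boldsymbol\theta}\,[v_a(\boldsymbol\theta)-v_0(\boldsymbol\theta)]=a\max\{\kappa_0,\kappa_1\}\log N+O(1).$$

*Proof.* Fix a schedule and a sensor $i$ that is active in $M\ge1$ tests. List these tests from last to first, and let $W_r$ be the sum of the first $r$ weights in the list, with $W_0=0$. The tilt in the $r$-th listed test is $1-W_{r-1}/W_r$, which is at most $\overline u/(r\underline u)$. For $r\ge2$,
$$0\le\log\frac{W_r}{W_{r-1}}-\Big(1-\frac{W_{r-1}}{W_r}\Big)\le\frac{(W_r-W_{r-1})^2}{W_rW_{r-1}}\le\frac K{r^2}.$$
Summing and using (5) gives
$$\sum_ks_{ik}^2=O(1),\qquad\sum_ks_{ik}=\log M+O(1).\tag{11}$$

By dominated convergence, the third moments make $\Lambda_\theta$ three times continuously differentiable on $[0,1]$. Hence $D_\theta-J_\theta(s)=V_\theta s/2+O(s^2)$. With $b_k=1/(nD_{\theta_k})$, equation (2) reads
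$$u_k-b_k=b_ku_k\sum_{i\in\mathcal C}\big[D_{\theta_k}-J_{\theta_k}(s_{ik})\big].$$
It follows first that $u_k=b_k+O(\sum_is_{ik})$, and then that $u_k-b_k=\kappa_{\theta_k}\sum_is_{ik}+O(\sum_is_{ik}^2)$. By (11), uniformly over schedules,
$$\sum_ku_k-v_0=\sum_{i\in\mathcal C}\sum_k\kappa_{\theta_k}s_{ik}+O(1).$$
The upper bound follows from (11) and $M\le N$. For the lower bound, make all $a$ sensors active in exactly the tests with state $\theta$. □

**Remark 3.** Restarting VSPRT in each test costs $\sum_k1/((m-2c)D_{\theta_k})$ under the flip-attack, which exceeds $v_0$ by order $N$. The quantity $v_0$ is also the normalized delay of an oracle that is told which $c$ sensors to discard. RSPRT approaches the oracle's delay per test at rate $(\log N)/N$, and no admissible scheme does better in order.

### B. Gaussian Observations

For a shift in mean, the maximization over schedules can be carried out exactly.

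**Theorem 4.** Let $\nu_0,\nu_1$ be Gaussian with means $\mu_0\neq\mu_1$ and common variance $\sigma^2$, and put $D=(\mu_1-\mu_0)^2/(2\sigma^2)$. The schedule $A_k\equiv\mathcal C$ is optimal. For every $\boldsymbol\theta$ we have $v_a(\boldsymbol\theta)=p_N/D$, where $p_0=0$, $p_r=p_{r-1}+x_r$, and $x_r$ is the positive solution of
$$nx_r-\frac{a\,x_r^2}{p_{r-1}+x_r}=1 .\tag{12}$$

The proof is in Appendix C. When $r$ tests remain, counting the current one, the equilibrium attack moves the mean of every compromised sensor a fraction $x_r/p_r$ of the way to the wrong mean. This attack does not need the future states.

### C. Identification-Based Schemes

A natural alternative to RSPRT is to run a resilient single test repeatedly, and to change the rule once some sensor is known to be compromised. The following definition leaves the behavior after that point unrestricted.

**Definition 2.** An admissible $f$ is *identification-based* if there is an alarm index $\chi\in\{1,\dots,N+1\}$, with $\{\chi\le k\}$ determined before test $k$ starts, such that:

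(1) on $\{\chi>k\}$, conditionally on the past, test $k$ is an admissible strategy for the problem with $N=1$;

(2) without attack, $\mathbb P(\chi\le N)\le\alpha$.

**Theorem 5.** Let Assumptions 1 and 2 hold, let $a\ge1$ and $L\ge4$, and let all states be equal. There is $\gamma>0$, depending only on $m,c,\nu_0,\nu_1$, such that every identification-based $f$ satisfies
$$\mathcal T_a(f,\boldsymbol\theta)\ge(L-4)\big(v_0(\boldsymbol\theta)+\gamma\sqrt N\big).$$

The proof is in Appendix D. Together with Theorem 3, it shows that for large $N$ an optimal scheme must act on evidence that is too weak to establish an attack at level $\alpha$.

## V. Numerical Example

Take Gaussian observations with $m=10$ and $a=c=4$. Table I evaluates recursion (12). Its entries are limits as $\alpha\to0$ rather than simulation results. Delays are in units of $L/D$.

**TABLE I.** Equilibrium of the repeated game

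| $N$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Restarted VSPRT, flip-attack | 0.500 | 1.000 | 1.500 | 2.500 | 5.000 |
| RSPRT, worst attack ($p_N$) | 0.500 | 0.707 | 0.902 | 1.275 | 2.168 |
| Oracle ($N/6$) | 0.167 | 0.333 | 0.500 | 0.833 | 1.667 |
| Effective number of sensors ($N/p_N$) | 2.00 | 2.83 | 3.33 | 3.92 | 4.61 |
| Tilt in the first test ($x_N/p_N$) | 1 | 0.293 | 0.216 | 0.145 | 0.081 |

The effective number of sensors starts at $m-2c=2$ and tends to $m-c=6$. Over ten tests, the attacker causes only about $1.5$ times the extra delay that it can cause in one.

## VI. Conclusion and Future Work

We determined the first-order value of the repeated Byzantine testing game with a fusion center, together with an equilibrium pair. The loss of $2c$ sensors is specific to a single decision. With finite third moments, the attack adds only a logarithmic term to the value over $N$ decisions.

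The logarithmic law describes the limit $\alpha\to0$. At a fixed $\alpha$, the remainder in (9) eventually exceeds $L\log N$, so we have not determined the cost of the attack when $N\to\infty$ first. The fully distributed problem also remains open. There, compromised relays could make honest sensors hold different records.

## Appendix A: Proof of Lemma 1

The symmetry follows from $\mathrm d\nu_{1-\theta}=e^{-\ell_\theta}\mathrm d\nu_\theta$. We now drop the subscript $\theta$.

For $s\in[0,1]$ we have $e^{-s\ell}\le1+e^{-\ell}$. Assumption 1 and dominated convergence therefore give $\Lambda\in C^2[0,1]$. The numbers $\Lambda'(s)$ and $-\Lambda''(s)$ are the mean and variance of $\ell$ under $\nu_{\theta,s}$. The variance is positive, since a constant log-likelihood ratio would force $D=0$. Let $\underline V$ and $\overline V$ be its minimum and maximum over $s$ and $\theta$.

Part (1) follows from $\Lambda(0)=\Lambda(1)=0$ and $J(s)=\int_0^1\Lambda'(sx)\,\mathrm dx$.

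Direct computation gives $I=\Lambda-s\Lambda'$ and $\tilde I=\Lambda+(1-s)\Lambda'$. Hence $I'=-s\Lambda''$ and $\tilde I'=(1-s)\Lambda''$. Integrating from $0$ proves part (2).

The same formulas give $s\tilde I+(1-s)I=\Lambda$. Multiplying by $u+w$ gives (1). The derivative of $(u+w)\Lambda(u/(u+w))$ in $u$ is $\tilde I(s)\ge0$, which completes part (3). □

## Appendix B: Proof of Theorem 2

Fix $\boldsymbol\theta$, $\mathcal C$ and $g$. For honest $i$ and all $t\ge0$, define
$$U_{ik}(t)=\sum_{r\le t}\ell_{\theta_k}(z_{ik}(r)),\qquad\zeta_{ik}(s)=\sup_{t\ge0}\big[t\Lambda_{\theta_k}(s)-sU_{ik}(t)\big]\geq0 .$$
These use the entire measurement sequences. They do not depend on the attack and are independent across pairs $(i,k)$. During test $k$ we have $|X^{\theta_k}_{ik}-U_{ik}|\le\Delta$.

The exponential of the bracket is a mean-one martingale. Ville's maximal inequality gives
$$\mathbb P(\zeta_{ik}(s)>x)\le e^{-x},\qquad\mathbb E[\zeta_{ik}(s)]\le1 .\tag{13}$$

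*Step 1: termination.* Let $\rho=h+2\Delta+\lambda_N$. Suppose that $U_{ik}(t)\ge\rho$ for every honest $i$. Taking $s=1$ in (6) gives $Z^{1-\theta_k}_{ik}(t)\ge h$ for these sensors. Every set of $n>c$ sensors contains an honest one, and all terms in (8) are nonnegative. So test $k$ has ended by step $t$. Markov's inequality for $e^{-U_{ik}(t)/2}$ yields
$$\mathbb P(T_k>t)\le m\,e^{\rho/2-t\Lambda_{\theta_k}(1/2)},\qquad\text{hence}\qquad\mathbb E[T_k^2]\le K\rho^2 .\tag{14}$$

*Step 2: error probability.* For honest $i$, put $\xi_{ik}=(\max_{s\in\mathcal Q}\zeta_{ik}(s)-\lambda_k)^+$. Then $Z^{\theta_k}_{ik}(t)\le\xi_{ik}$ throughout test $k$. By (13), $\mathbb P(\xi_{ik}>x)\le e^{-x}/(k(k+1))$ for $x\ge0$. Thus, for $0<\beta<1$,
$$\mathbb E[e^{\beta\xi_{ik}}]\le1+\frac{\beta}{(1-\beta)k(k+1)}.$$
Fix a set $\mathcal H$ of $n$ honest sensors, and let
$$G=\Big\{\sum_{i\in\mathcal H}\sum_{k\le N}\xi_{ik}<h\Big\}.$$
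Using independence and $\beta=1-\sqrt{n/h}$,
$$\mathbb P(G^c)\le\exp\Big(-\beta h+\frac{n\beta}{1-\beta}\Big)=e^{-(\sqrt h-\sqrt n)^2}=\alpha .$$
Suppose that $G$ holds and the first $k-1$ decisions are correct. Then $\sum_{i\in\mathcal H}[R_{ik}+Z^{\theta_k}_{ik}(t)]<h$ throughout test $k$. The true state never satisfies (8), so $d_k=\theta_k$. By induction, all decisions are correct on $G$. This proves admissibility.

*Step 3: cancellation of the reports.* Put $\delta=\sqrt{\lambda_N/L}$. We have $1\le\lambda_N\le3\log(NL)$, and in particular $\delta\ge1/Q$. Choose $\eta$ so small that $\log(NL)\le\eta L$ implies
$$\delta\le\min\{1,\ 1/(4n\overline u\overline V)\}.$$
Let
$$t_k=T_k-1,\qquad e_k=\Delta+\lambda_N/\delta+\overline V\delta\,t_k .$$
In Steps 3 and 4, all statistics of test $k$ are evaluated at $t_k$.

We claim that for every sensor, both states and all $s\in[0,1]$,
$$Z^\theta_{ik}\ge t_k\Lambda_\theta(s)-sX^\theta_{ik}-se_k .\tag{15}$$
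Let $s'$ be the smallest point of $\mathcal Q$ with $s'\ge\max\{s,\delta\}$. Then $s'-s\le2\delta$, so $J_\theta(s')\ge J_\theta(s)-\overline V\delta$. Since $Z^\theta_{ik}\ge0$,
$$Z^\theta_{ik}\ge\frac s{s'}Z^\theta_{ik}\ge s\Big[t_kJ_\theta(s')-X^\theta_{ik}-\Delta-\frac{\lambda_k}{s'}\Big],$$
which proves (15).

Now take $u>0$, $w\ge0$ and $s=u/(u+w)$. Apply (15) to $(\theta_k,s)$ with weight $w$, and to $(1-\theta_k,1-s)$ with weight $u$. Since $ws=u(1-s)\le u$ and $X^0_{ik}=-X^1_{ik}$, the reported value cancels:
$$uZ^{1-\theta_k}_{ik}+wZ^{\theta_k}_{ik}\ge u\big[t_kJ_{\theta_k}(s)-2e_k\big].\tag{16}$$
This holds whatever sensor $i$ reports.

For an honest sensor, the definition of $\zeta_{ik}(\delta)$ gives $U_{ik}(t_k)\ge t_kJ_{\theta_k}(\delta)-\zeta_{ik}(\delta)/\delta$. Combining this with (15) for $(1-\theta_k,1)$ and with Lemma 1(1),
$$Z^{1-\theta_k}_{ik}\ge t_kD_{\theta_k}-2e_k-\zeta_{ik}(\delta)/\delta .\tag{17}$$

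*Step 4: total delay.* On $G$, for each $k$ there is a set $B_k$ of $n$ sensors with
$$\sum_{i\in B_k}\big[R_{ik}+Z^{1-\theta_k}_{ik}\big]<h .\tag{18}$$
If $t_k\ge1$, this holds because the test did not end at step $t_k$. If $t_k=0$, all $Z^\theta_{ik}$ vanish and we may take $B_k=\mathcal H$.

The sets $A_k=B_k\cap\mathcal C$ form a schedule. Let $u_k$, $w_{ik}$ and $s_{ik}$ be its quantities from Definition 1. They depend on the whole sample path, which is harmless because (16)–(18) hold pathwise.

Multiply (18) by $u_k$ and sum over $k$. On $G$ we have $R_{ik}=\sum_{j<k}Z^{\theta_j}_{ij}$. Exchanging the order of summation and dropping nonnegative terms gives
$$hv_a\ge h\sum_ku_k\ge\sum_k\Big\{\sum_{i\in B_k\setminus\mathcal C}u_kZ^{1-\theta_k}_{ik}+\sum_{i\in A_k}\big[u_kZ^{1-\theta_k}_{ik}+w_{ik}Z^{\theta_k}_{ik}\big]\Big\}.$$
Insert (16) and (17), and use (2). This gives
$$hv_a\ge\sum_kt_k-\overline u\sum_k\Big[2ne_k+\frac1\delta\sum_{i\notin\mathcal C}\zeta_{ik}(\delta)\Big].$$
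Therefore, on $G$,
$$(1-2n\overline u\overline V\delta)\sum_kt_k\le hv_a+\overline u\sum_k\Big[2n\Big(\Delta+\frac{\lambda_N}\delta\Big)+\frac1\delta\sum_{i\notin\mathcal C}\zeta_{ik}(\delta)\Big].$$

We have $1/\delta\le\lambda_N/\delta=\delta L$, $h-L\le K\delta L$ and $v_a\le N\overline u$. By (13), the expectation of the right side is at most $v_aL+KN(\Delta+\delta L)$. The factor on the left has reciprocal at most $1+4n\overline u\overline V\delta\le2$. Since $T=N+\sum_kt_k$,
$$\mathbb E[T\mathbf 1_G]\le v_aL+KN(\Delta+\delta L).$$
By (14), the Cauchy–Schwarz inequality and $\lambda_N\le L$,
$$\mathbb E[T\mathbf 1_{G^c}]\le KN\rho\,e^{-L/2}\le KN(1+\Delta).$$
As $1\le\delta L\le\sqrt{3L\log(NL)}$, these two bounds prove (9).

*Step 5: votes.* Fix an honest sensor $i$ and a test $k$. Let $\tau_1<\tau_2<\cdots$ be the steps at which the report changes, with $\tau_0=0$. Put $Y_j=U_{ik}(\tau_j)-U_{ik}(\tau_{j-1})$.

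The report is within $\Delta/2$ of the true sum at each $\tau_j$. Hence $|Y_j|\ge\Delta/2$, and the number of votes sent at $\tau_j$ is at most $(|Y_j|+\Delta)/\Delta\le3|Y_j|/\Delta$.

Write $Y_j=D_{\theta_k}(\tau_j-\tau_{j-1})+M_j$. Either $|Y_j|\le2D_{\theta_k}(\tau_j-\tau_{j-1})$, or $|M_j|\ge|Y_j|/2\ge\Delta/4$. In the second case $|Y_j|\le8M_j^2/\Delta$. The number of votes in test $k$ is therefore at most
$$\frac{6D_{\theta_k}T_k}\Delta+\frac{24}{\Delta^2}\sum_{j:\,\tau_j\le T_k}M_j^2 .$$
The $M_j$ are increments of the martingale $U_{ik}(t)-D_{\theta_k}t$ between stopping times. Wald's second identity, applied between $\tau_{j-1}\wedge T_k$ and $\tau_j\wedge T_k$, bounds the expectation of the last sum by $V_{\theta_k}\mathbb E[T_k]$. Summing over $k$ gives (10). □

## Appendix C: Proof of Theorem 4

Here $J_\theta(s)=D(1-s)$ for both states. After multiplying all weights by $D$, equation (2) becomes
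$$nu_k=1+\sum_{i\in A_k}\frac{u_k^2}{u_k+w_{ik}} .\tag{19}$$
For $A_k\equiv\mathcal C$ this is (12), with $u_{N-r+1}=x_r$. The left side of (12) is strictly increasing in $x_r$ and nondecreasing in $p_{r-1}$, so $x_1\ge x_2\ge\cdots$. It remains to show that no schedule has total weight above $p_N$.

For a list of positive numbers, define
$$\Phi(y_1,\dots,y_r)=\sum_{j=1}^r\frac{y_j^2}{y_1+\dots+y_j}.$$
Appending an entry increases $\Phi$. Consider two adjacent entries $x,y$ preceded by entries of total $w$. The value of $\Phi$ in the order $(x,y)$, minus its value in the order $(y,x)$, is
$$\frac{xy}{w+x+y}\Big(\frac x{w+x}-\frac y{w+y}\Big).$$
This is nonnegative when $x\ge y$. Hence the nonincreasing order maximizes $\Phi$.

Fix any schedule. Sort its weights as $y_1\ge\dots\ge y_N$, and put $Y_r=y_1+\dots+y_r$. Sum (19) over the $r$ tests with the largest weights. For a given sensor $i$, list the weights of its active tests among these $r$, from last to first. Each denominator $u_k+w_{ik}$ is at least the corresponding partial sum of this list. So the contribution of sensor $i$ is at most $\Phi$ of its list, which is at most $\Phi(y_1,\dots,y_r)$. Therefore
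$$F_r(Y_1,\dots,Y_r)\triangleq nY_r-a\sum_{j=1}^r\frac{(Y_j-Y_{j-1})^2}{Y_j}\le r=F_r(p_1,\dots,p_r),\tag{20}$$
where $Y_0=0$ and the equality follows from (12).

Consider $F_r$ on the convex set of vectors with positive nonincreasing increments. Write $q_j=(Y_j-Y_{j-1})/Y_j\in(0,1]$. On this set $q_{j+1}\le q_j/(1+q_j)$. For $j<r$, it follows that
$$\frac{\partial F_r}{\partial Y_j}=-a\,(2q_j-q_j^2-2q_{j+1})\le-a\,\frac{q_j^2(1-q_j)}{1+q_j}\le0 .$$
Also
$$\frac{\partial F_r}{\partial Y_r}=n-a(2q_r-q_r^2)\ge n-a>0 .$$
Suppose that $r$ is the first index with $Y_r>p_r$. Then $F_r$ strictly increases along the segment from $(p_1,\dots,p_r)$ to $(Y_1,\dots,Y_r)$. This contradicts (20). Thus $Y_N\le p_N$. □

## Appendix D: Proof of Theorem 5

Let all states equal $\theta$, and put $b=1/(nD_\theta)$, so that $v_0=Nb$. Set
$$s_0=\min\{1,(2c\overline Vb)^{-1/2}\},\qquad s=s_0/\sqrt N,\qquad\gamma_\theta=\min\{b,\ b^2\underline Vs_0/8\}.$$
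Let the compromised sensors receive independent samples from $\nu_{\theta,s}$ in every test. If $\mathbb E[T]>2NbL$, the claim holds with $\gamma_\theta$. Assume therefore that $\mathbb E[T]\le2NbL$.

*Probability of the alarm.* Apply Lemma 2 to the event $\{\chi\le N\}$, taking the attack-free scenario as $\mathbb P'$. By Lemma 1(2),
$$\mathbb P(\chi\le N)L-\log2\le aI_\theta(s)\,\mathbb E[T]\le c\overline Vs_0^2bL\le L/2 .$$
Since $L\ge4$, we get $\mathbb P(\chi>N)\ge1/4$.

*Before the alarm.* Condition on a past for which $\chi>k$. Test $k$ is then an admissible single test. Compare it with the scenario in which the state is reversed, $\mathcal C$ and $n-a$ further sensors are honest, and the remaining $c$ sensors keep their laws. Lemmas 1 and 2 give
$$\mathbb E[T_k\mid\text{past}]\ge\frac{L-2}{(n-a)D_\theta+a\tilde I_\theta(s)}\ge(L-2)\Big(b+\frac{b^2\underline Vs}2\Big).\tag{21}$$

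*After the alarm.* Consider the scenario in which only $\theta_k$ is reversed, $n$ sensors outside $\mathcal C$ are honest, and the other $c$ sensors keep their laws. It agrees with the true scenario before test $k$.

Stop at the end of test $k$ if $\chi\le k$, and just before test $k$ otherwise. The event $\{\chi\le k,\ d_k=\theta\}$ has probability at least $\mathbb P(\chi\le k)-\alpha$ in the true scenario, and at most $\alpha$ in the other. Lemma 2 gives
$$\mathbb E[T_k\mathbf 1_{\{\chi\le k\}}]\ge b\big(\mathbb P(\chi\le k)L-2\big).\tag{22}$$

Combining (21), (22) and $\mathbb P(\chi>k)\ge1/4$,
$$\mathbb E[T_k]\ge(L-4)\Big(b+\frac{b^2\underline Vs}8\Big).$$
Sum over $k$ and take $\gamma=\min\{\gamma_0,\gamma_1\}$. □
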